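\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\1}[1]{\mathbf{1}\{#1\}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\title{From Random Models, No Regret:\\ Follow-the-Leader on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Follow-the-Leader (FTL) can suffer linear regret, and its guarantees for a finite set of experts usually require independent or mixing data, often with a gap between the two best experts. Yet it performs well on ensembles of randomly drawn models, where gaps are tiny. We show that the randomness of the ensemble can replace these assumptions. Suppose that $K$ forecast paths are drawn independently from a Gaussian law with any mean and any covariance. Under squared loss, and on every data sequence of length $T$, the expected regret of FTL is then $\mathcal O\big(\sqrt{T\log K\,\log(e+T/\log K)}\big)$ in units of the one-round loss. We prove a matching lower bound, including the second logarithm. If the covariance has rank $d$, the regret is $\mathcal O(d\log T)$ for every $K$. The same results hold for averaging the best $j$ experts, with $K/j$ in place of $K$. The square-root rate fails for log-concave laws. Finally, for ridge-trained Echo State Networks with arbitrary reservoirs, drawing the ridge penalties from a continuous distribution makes the regret of FTL sublinear on every bounded sequence.
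\end{abstract}

\section{Introduction}

Many forecasting models are random objects. A reservoir, an initialization or a perturbed training set is drawn before the model makes its first prediction. A forecaster who is unwilling to rely on one draw can generate many, and then use whichever has predicted best so far. This rule is Follow-the-Leader (FTL). It has no tuning parameter, but it is also the textbook example of a rule with linear worst-case regret \citep{CBL}.

\citet{BGL} apply FTL to ensembles of $K=1000$ random Echo State Networks (ESNs) and find it to be one of the two most accurate schemes for forecasting U.S.\ GDP growth. They also prove that its expected regret is $\mathcal O(\log K/\Delta^2)$ for stationary $\varphi$-mixing losses, where $\Delta$ is the gap between the two smallest expected losses. They point out that this theory does not account for their findings. The distribution of errors across their experts is smooth, with no visible gap, and temporal dependence barely affects regret in their simulations. They ask for an approach that explains good performance at small gaps, and they suggest studying regret against a group of good experts (their Appendix~E).

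In this work, we treat the data as fixed and take expectations over the draw of the ensemble. Our main result, Theorem~\ref{thm:upper}, concerns experts whose forecast paths are independent draws from one Gaussian law. On \emph{every} data sequence, FTL has expected regret at most of order
\[
\sqrt{T\log K\,\log(e+T/\log K)}
\]
against the best sampled expert, measured in units of the one-round loss. There is no assumption of stationarity, mixing, correct specification or separation. The covariance of the ensemble may have any rank and may be arbitrarily small. Theorem~\ref{thm:lower} shows that the rate is exact. Both theorems extend to the rule that averages the best $j$ experts, whose regret against the best group of $j$ depends on the ensemble size only through $K/j$. We then consider ensembles of distinct reservoirs. Randomized readouts give logarithmic regret when the reservoir states are rich enough (Theorem~\ref{thm:hetero}). Random ridge penalties give sublinear regret with no condition on the states (Theorem~\ref{thm:ridge}).

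For i.i.d.\ losses, FTL has regret of order $\sqrt{T\log K}$ \citep{Kot} and pseudo-regret of order $\log K/\Delta$ \citep{DP}. On individual sequences, its regret is controlled by the number of leader changes \citep{dR}. It is logarithmic for strongly convex losses on convex sets \citep{CBL}, and for linear losses on curved sets if the average loss vector stays away from zero \citep{HLGS}. None of these results prevents linear regret for a finite ensemble on arbitrary data. Smoothed online learning places the randomness in the covariates. There, \citet{BRS} show that empirical risk minimization succeeds when the model is well specified, while the agnostic result of \citet{VBRS} perturbs the objective.

The closest idea is Follow-the-Perturbed-Leader \citep{KV,ALST}, including its Gaussian process version \citep{TN}. Those algorithms add noise of a chosen size and covariance to the cumulative losses. Here the losses are left as they are, the law of the ensemble is not ours to choose, and the comparator is one of the same random experts. To our knowledge, no earlier result bounds the regret of FTL in this setting. Averaging the best models is an established practice in forecast combination \citep{GJ,AT}, and quantile regret bounds are known for purpose-built algorithms \citep{CFH}. For bounded data, suitably tuned exponential weights even keep the squared loss of the combined forecast within $\mathcal O(\log K)$ of the best expert \citep{CBL}. Our aim is to determine what the untuned selection rules achieve.

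Section~\ref{sec:prelim} sets out the framework. Section~\ref{sec:main} states the upper and lower bounds, and Section~\ref{sec:esn} treats reservoir ensembles. Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. The integral of $f$ against a measure $\nu$ is $\nu(f)$. The symbol $\gamma$ denotes both the standard Gaussian measure and its density. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Prediction with Experts}

In round $t\in[T]$, expert $k\in[K]$ issues a forecast $\widehat Y^{(k)}_{t+1}$ of $Y_{t+1}\in\Real$. Its error, loss and cumulative loss are
\[
e_t^{(k)}=\widehat Y^{(k)}_{t+1}-Y_{t+1},\qquad \ell_t^{(k)}=\big(e_t^{(k)}\big)^2,\qquad L_t^{(k)}=\sum_{s\le t}\ell_s^{(k)} .
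\]
For $1\le j<K$, the \emph{top-$j$ rule} puts weight $\omega_t^{(k)}=1/j$ on the $j$ experts with the smallest $L_{t-1}^{(k)}$. Experts tied at the cutoff share the remaining weight equally. Let $M_t$ be the average of the $j$ smallest values among $L_t^{(1)},\dots,L_t^{(K)}$. The \emph{group regret} is
\begin{equation}\label{eq:regret}
\overline R_{j,T}:=\sum_{t=1}^T\sum_{k=1}^K\omega_t^{(k)}\ell_t^{(k)}-M_T=\sum_{t=1}^T d_t,
\qquad d_t:=\sum_{k=1}^K\omega_t^{(k)}L_t^{(k)}-M_t\ge0 .
\end{equation}
The second equality holds because $\sum_k\omega_t^{(k)}L_{t-1}^{(k)}=M_{t-1}$. For $j=1$ the rule is FTL, and $\overline R_{1,T}$ is the regret studied by \citet{BGL}. By convexity, upper bounds on $\overline R_{j,T}$ remain valid if the weighted loss is replaced by the loss of the combined forecast.

\subsection{Random Ensembles}

Each expert is built from a random seed, which is drawn once, before the first round.

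\begin{assumption}[Exogenous seeds]\label{ass:exo}
The $K$ seeds are mutually independent and are independent of the data.
\end{assumption}

We condition on all the data, including regressors and training sample. Thus $\P$ and $\E$ refer to the seeds only. The data may be chosen with full knowledge of the law of the ensemble.

\begin{assumption}[Gaussian ensemble]\label{ass:gauss}
Given the data, the error paths $(e_1^{(k)},\dots,e_T^{(k)})$, $k\in[K]$, have a common Gaussian law $N(m,\Gamma)$.
\end{assumption}

Here $m_t$ is the error of the mean forecast and is an arbitrary number. The positive semidefinite matrix $\Gamma$ describes how forecasts vary \emph{across seeds}. Assumption~\ref{ass:gauss} therefore restricts the design of the ensemble and says nothing about the distribution of the data. It holds for draws from a Gaussian process, and for linear readouts fitted with Gaussian perturbations \citep{OAC}. It also arises as the infinite-width limit of trained neural networks \citep{Lee}. We set
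\begin{equation}\label{eq:scale}
\Lambda:=\log(eK/j),\qquad B^2:=\max_{t\in[T]}\big(m_t^2+\Lambda\Gamma_{tt}\big).
\end{equation}
For $j=1$, $B^2$ is within universal factors of $\max_t\E[\max_k\ell_t^{(k)}]$. It takes the place of the usual bound on the losses.

\begin{remark}
Gap-dependent bounds become infinite when averaged over a random ensemble. Suppose that the experts' expected losses are i.i.d.\ with a continuous law. Choose a bounded interval that has positive mass and has positive mass to its right. By the Cauchy--Schwarz inequality, two given experts fall in the same length-$\varepsilon$ cell of this interval with probability at least of order $\varepsilon$. Hence $\liminf_{\varepsilon\to0}\P(\Delta\le\varepsilon)/\varepsilon>0$, and $\E[1/\Delta]=\infty$.
\end{remark}

\section{Guarantees for Random Expert Ensembles}\label{sec:main}

\subsection{Bounds for Gaussian Ensembles}

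Define
\[
\varrho(T,\Lambda):=\min\Big\{T,\ \sqrt{T\Lambda\log(e+T/\Lambda)}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:exo} and~\ref{ass:gauss} hold. For every data sequence, every $T\ge1$ and all $1\le j<K$, the following bounds hold.
\begin{description}
\item[(i)] $\E[\overline R_{j,T}]\le CB^2\varrho(T,\Lambda)$.
\item[(ii)] For every $\varepsilon>0$,
\[
\E[\overline R_{j,T}]\le CB^2\big(1+\log\det(I+\Gamma/\varepsilon)\big)+CT\Lambda\varepsilon .
\]
In particular, $\E[\overline R_{j,T}]\le CB^2\operatorname{rank}(\Gamma)\log(eT)$.
\end{description}
\end{theorem}

The rule uses none of $T$, $B$, $\Gamma$ and $\varepsilon$. If the data are random, one may take expectations on both sides, whatever their temporal dependence.

The proof starts from the fact that the top-$j$ rule is, in expectation, a mixture of rules that average over the best fraction $q$ of the population of seeds. These seeds form an ellipsoid, and regret is incurred when mass crosses its boundary. We bound this flow in terms of a spacing $\eta$ between two quantiles of the cumulative loss. In the bound, $\eta$ appears exactly where a ridge penalty would. The data can make $\eta$ small, but only up to a point, because the outcomes do not affect the Hessian of the cumulative squared loss. This gives a lower bound on $\eta$ in terms of $\Gamma$ and $q$ alone, which suffices to sum the flow over time.

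\subsection{Lower Bounds}

The rate in Theorem~\ref{thm:upper}(i) is attained for all horizons and ensemble sizes.

\begin{theorem}\label{thm:lower}
For every $T\ge1$, $K\ge2$ and $1\le j\le K/2$, there are outcomes in $\{-1,1\}$ and an ensemble satisfying Assumptions~\ref{ass:exo} and~\ref{ass:gauss}, with $B^2\le2$, such that
\[
\E[\overline R_{j,T}]\ge c\,\varrho(T,\Lambda).
\]
\end{theorem}

Random sampling alone does not give such a guarantee. If each expert predicts the constant $1/2$ or $-1/2$ with equal probability, the outcomes $1/2,-1,1,-1,\dots$ force linear regret. One might expect that convexity of the population of experts is what is missing. However, the square-root rate also fails for log-concave laws.

\begin{proposition}\label{prop:logconcave}
Let $K=2$ and $T=2n^2$ with $n\ge2$. There is an ensemble with i.i.d.\ log-concave error paths, whose mean and covariance give $B^2\le3$, such that $\E[\overline R_{1,T}]\ge cT^{3/4}$.
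\end{proposition}

\subsection{Ensembles with a Smooth Loss Distribution}

For general laws, a simple bound is available in terms of the distribution of mean squared errors across seeds. It adapts the hazard rate argument for perturbed leaders \citep{KV,ALT}.

\begin{proposition}\label{prop:hazard}
Let Assumption~\ref{ass:exo} hold, and let $t_0\in[T]$ and $h>0$. Suppose that, for all $k\in[K]$ and $t_0\le t\le T$, the variable $L_t^{(k)}/t$ has an absolutely continuous distribution function $F$ with $F'\le hF$ almost everywhere on $\{F\ge1/(KT)\}$. Then, for every $A>0$,
\[
\E[\overline R_{1,T}]\le A(t_0+1)+A^2h\log(eT)+\sum_{t,k}\E\big[\ell_t^{(k)}\1{\ell_t^{(k)}>A}\big].
\]
\end{proposition}

For losses in $[0,1]$ the bound is $t_0+1+h\log(eT)$. The empirical version of $F$ at $t=T$ is, up to scale, the curve that \citet{BGL} plot for each ensemble. A smooth lower tail of this curve leaves no useful gap, but if it persists over time it makes leader changes rare.

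\section{Ensemble Echo State Networks}\label{sec:esn}

An ESN with $\tanh$ activation maps the regressors to states $X_t\in[-1,1]^D$. In a multi-frequency ESN, $X_t$ stacks the states of all reservoirs. With ridge penalty $\lambda$, the forecast is
\begin{equation}\label{eq:ridge}
\widehat Y_{t+1}=\overline Y+(X_t-\overline X)^\top(G+\lambda I)^{-1}H .
\end{equation}
Here $\overline X$ and $\overline Y$ are training means, $G$ is the centered Gram matrix of the training states, and $H$ is their centered cross-product with the training targets. We make no use of the form of the state equation.

\subsection{Random Readouts}

Suppose that each expert adds its own Gaussian noise to the training targets or to the fitted readout. Its forecasts are affine in this noise. If the experts share one reservoir, one penalty and one noise law, Assumption~\ref{ass:gauss} holds with $\operatorname{rank}(\Gamma)\le D+1$. Theorem~\ref{thm:upper} then gives, on all data,
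\[
\E[\overline R_{j,T}]\le CB^2\min\{\varrho(T,\Lambda),\,D\log(eT)\}.
\]
The theorem also applies to $K$ affine combinations, with i.i.d.\ Gaussian weight vectors, of any fixed collection of forecasts.

If the experts have different reservoirs, we condition on the reservoirs. The error paths are then Gaussian with unrelated means and covariances. Since this includes all deterministic ensembles, a nondegeneracy condition is needed.

\begin{theorem}\label{thm:hetero}
Let Assumption~\ref{ass:exo} hold, and let the error path of expert $k$ have law $N(m^{(k)},\Gamma^{(k)})$. Set $\Lambda_*=\log(eKT)$ and $B_*^2=\max_{k,t}\big((m_t^{(k)})^2+\Lambda_*\Gamma_{tt}^{(k)}\big)$. Let $t_0\in[T]$ and $a>0$. Suppose that, for all $k$ and $t_0\le t\le T$, the leading $t\times t$ block of $\Gamma^{(k)}$ has at least $21\Lambda_*$ eigenvalues that are at least $at$. Then
\[
\E[\overline R_{1,T}]\le CB_*^2\Big(t_0+\frac{B_*^2}{a}\log(eT)\Big).
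\]
\end{theorem}

For isotropic readout noise, the condition asks that the states of each reservoir keep exploring of the order of $\log(KT)$ directions. It does not involve the accuracy or the ranking of the experts.

\subsection{Random Ridge Penalties}

In the $\lambda$RP and $\alpha\lambda$RP ensembles of \citet{BGL}, the readouts are not perturbed and the penalty varies over a grid. Replacing the grid by a continuous distribution is enough to rule out linear regret.

\begin{theorem}\label{thm:ridge}
Fix a training sample and any $K$ reservoirs of dimension at most $D$. Let expert $k$ use \eqref{eq:ridge} with a random penalty $\lambda_k$ as its seed. Let Assumption~\ref{ass:exo} hold, and let each $\lambda_k$ have a bounded density on a compact interval $I_0\subset(0,\infty)$. For every $M>0$ there is a constant $C_0$ such that
\[
\E[\overline R_{1,T}]\le C_0\,T\left(\frac{\log(eT)}{T}\right)^{1/(2D)}
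\]
for all $T$, all test regressors and all test outcomes in $[-M,M]$. The constant depends only on $M$, the $K$ reservoirs, the training sample and the laws of the penalties.
\end{theorem}

The reason is that the test loss, as a function of $\lambda$, has double poles that no choice of outcomes can cancel.

\section{Conclusion}\label{sec:concl}

When the experts are drawn at random, FTL and top-$j$ averaging can be justified without a stochastic model of the data. For Gaussian ensembles and $j\le K/2$, their worst-case expected regret is of exact order $B^2\varrho(T,\log(eK/j))$. At fixed rank it is logarithmic in $T$.

Ensembles obtained only by resampling finite reservoirs are not Gaussian, so Theorem~\ref{thm:upper} does not apply to them directly. Proposition~\ref{prop:hazard} covers them under a condition on their loss distribution. Theorem~\ref{thm:ridge} covers them without that condition once the penalties are continuously distributed, but its rate is slow for large $D$. Their sharp rate remains open, as does the extension to multi-step forecasts.

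\appendix

\section{Technical Results}

\subsection{Basic Results}

We use three classical facts. For the first two see \citet{Pre}, and for the third see \citet{Rem}.
\begin{description}
\item[(F1)] (Pr\'ekopa--Leindler.) If nonnegative measurable functions on $\Real^n$ satisfy $f_0(\frac{w+w'}2)^2\ge f_+(w)f_-(w')$ for all $w,w'$, then $(\int f_0)^2\ge\int f_+\int f_-$.
\item[(F2)] Marginals of log-concave functions are log-concave. In particular, if $L$ is convex and $\xi$ is affine, then $r\mapsto\gamma(e^{\xi}\1{L\le r})$ is log-concave.
\item[(F3)] If $P$ is a real polynomial of degree at most $n$, $J$ is a bounded interval and $E\subset J$ has Lebesgue measure $|E|>0$, then $\sup_J|P|\le(4|J|/|E|)^n\sup_E|P|$.
\end{description}

Let $L$ be a function that has a continuous law under $\gamma$. For $q\in(0,1)$, let $r_q$ be its $q$-quantile, and put
\[
\nu_{L,q}:=\gamma(\,\cdot\mid L\le r_q).
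\]
If $L$ is constant, put $\nu_{L,q}:=\gamma$. In both cases, $\nu_{L,q}$ minimizes $\nu(L)$ among probability measures $\nu\le\gamma/q$. Any such $\nu$ satisfies $\nu(|z^\top w|>s|z|)\le\min\{1,2e^{-s^2/2}/q\}$, and hence
\begin{equation}\label{eq:moment}
\nu\big((z^\top w)^2\big)\le C|z|^2\log(e/q)\qquad\text{for every vector }z .
\end{equation}
The next identity is known for $f=L$ in the theory of risk measures \citep{CM}.

\begin{lemma}\label{lem:mix}
Let $w^{(1)},\dots,w^{(K)}$ be i.i.d.\ with law $\gamma$, and let $\omega^{(k)}$ be the top-$j$ weights based on the values $L(w^{(k)})$. Let $Q\sim\mathrm{Beta}(j+1,K-j)$. Then $\E[1/Q]=K/j$ and, for every integrable $f$,
\[
\E\Big[\sum_k\omega^{(k)}f(w^{(k)})\Big]=\E\big[\nu_{L,Q}(f)\big].
\]
\end{lemma}

\begin{proof}
Let $Q_0\sim\mathrm{Beta}(j,K-j)$ be the $j$th smallest of $K-1$ independent uniform variables. Its mean is $j/K$, and its size-biased law is that of $Q$. This gives $\E[1/Q]=K/j$. The identity is trivial for constant $L$. Otherwise, expert $1$ is selected exactly when its quantile level is below the $j$th smallest level of the other experts. So the left side equals $(K/j)\,\E[Q_0\,\nu_{L,Q_0}(f)]=\E[\nu_{L,Q}(f)]$.
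\end{proof}

For $\varepsilon>0$ and a positive semidefinite matrix $V$ with eigenvalues $\lambda_i$, define
\[
\Psi(V,\varepsilon):=\sum_i\phi(\lambda_i/\varepsilon),\qquad \phi(z):=\log(1+z)-\frac{z}{1+z}.
\]
Since $\phi(0)=0$ and $\phi'(z)=z/(1+z)^2$, the function $\Psi$ is nondecreasing in $V$ for the semidefinite order and nonincreasing in $\varepsilon$. Moreover, $\phi(z)\ge\min\{1,z\}^2/8$. We need a second-order variant of the log-determinant argument of \citet{AW}.

\begin{lemma}\label{lem:potential}
If $b=x^\top(\varepsilon I+V)^{-1}x$, then $\Psi(V+xx^\top,\varepsilon)-\Psi(V,\varepsilon)\ge\min\{1,b\}^2/8$.
\end{lemma}

\begin{proof}
Put $W=\varepsilon I+V$. Up to a term that does not depend on $V$, we have $\Psi(V,\varepsilon)=\log\det W+\varepsilon\operatorname{tr}W^{-1}$. By the rank-one update formulas, the increment is $\log(1+b)-\varepsilon x^\top W^{-2}x/(1+b)$. This is at least $\phi(b)$, because $\varepsilon W^{-2}\preceq W^{-1}$.
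\end{proof}

\subsection{Concentration on the Boundary of an Ellipsoid}

Let $L$ be a quadratic polynomial on $\Real^n$ with Hessian $2V\succ0$, and fix $q\in(0,1)$. For smooth $f$, set
\[
\sigma(f):=\frac1q\,\frac{d}{dr}\,\gamma\big(f\1{L\le r}\big)\Big|_{r=r_q}.
\]
By the coarea formula, $\sigma$ is a finite, nonzero, positive measure on $\{L=r_q\}$. Define
\[
\langle f,g\rangle_\sigma:=\sigma(fg)-\frac{\sigma(f)\sigma(g)}{\sigma(1)},\qquad
\|f\|_\sigma^2:=\langle f,f\rangle_\sigma=\min_{a\in\Real}\sigma\big((f-a)^2\big).
\]
The next lemma is the main estimate. It is uniform in the dimension and in the center of the ellipsoid.

\begin{lemma}\label{lem:shell}
Let $\Lambda\ge\log(e/q)$ and $\eta:=4(r_q-r_{q/2})$. Then:
\begin{description}
\item[(i)] $\sigma(1)\le3/\eta$.
\item[(ii)] $\Psi(V,\eta)\le4\Lambda$.
\item[(iii)] If $f(w)=(\mu+z^\top w)^2$ with $\mu^2+\Lambda|z|^2\le1$, then $\|f\|_\sigma^2\le Cz^\top(\eta I+V)^{-1}z$.
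\end{description}
\end{lemma}

\begin{proof}
Write $r=r_q$, $\nu=\nu_{L,q}$ and $F(s)=\gamma(L\le s)$.

\medskip\noindent\textbf{Part (i).}
By (F2), $\log F$ is concave. It increases by $\log2$ on $[r-\eta/4,r]$. Therefore $\sigma(1)=(\log F)'(r)\le4\log2/\eta\le3/\eta$.

Concavity also gives $\nu(r-L>s)\le2\cdot2^{-4s/\eta}$ for $s\ge\eta/4$, and this bound is trivial for $0\le s\le\eta/4$. Integrating it, we obtain
\begin{equation}\label{eq:depth}
\nu\big(e^{(r-L)/\eta}\big)\le1+\frac{2}{4\log2-1}\le3 .
\end{equation}

\noindent\textbf{Part (ii).}
Let $Z(\beta)=\gamma(e^{\beta(r-L)})$. By \eqref{eq:depth}, $Z(1/\eta)\le3q+(1-q)\le3$. Also $Z(1/(2\eta))\ge q$. In suitable orthonormal coordinates, $L=\min L+\sum_i\lambda_i(w_i-a_i)^2$, so
\[
\log Z(\beta)=\beta(r-\min L)-\frac12\sum_i\log(1+2\beta\lambda_i)-\sum_i\frac{\beta\lambda_ia_i^2}{1+2\beta\lambda_i}.
\]
Consider $\log Z(\beta)-2\log Z(\beta/2)$ at $\beta=1/\eta$. The linear term cancels. The last sum is concave in $\beta$ and vanishes at zero, so its contribution is nonnegative. With $z_i=\lambda_i/\eta$, it follows that
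\[
\sum_i\log\frac{(1+z_i)^2}{1+2z_i}\le2\log\frac3{q^2}\le4\Lambda .
\]
The function $\log\frac{(1+z)^2}{1+2z}$ vanishes at zero and has derivative $\frac{2z}{(1+z)(1+2z)}\ge\phi'(z)$. It therefore dominates $\phi$, which proves (ii).

\medskip\noindent\textbf{Part (iii).}
We may assume $z\ne0$. Set
\[
v=z^\top(I+V/\eta)^{-1}z,\qquad \bar z=\nu(z^\top w),\qquad \xi(w)=(z^\top w-\bar z)/\sqrt v .
\]
We first prove concentration inside the ellipsoid $\mathcal A=\{L\le r\}$. The argument combines the midpoint proofs of \citet{Mau} for Gaussian measure and of \citet{ABV} for uniformly convex bodies. For $w,w'\in\mathcal A$, put $y=(w+w')/2$ and $\delta=w-w'$. Then
\[
r-L(y)\ge\delta^\top V\delta/4,\qquad \gamma(w)\gamma(w')=\gamma(y)^2e^{-|\delta|^2/4}.
\]
Consequently,
\begin{align*}
e^{\xi(w)}\gamma(w)\,e^{-\xi(w')}\gamma(w')
&\le\Big(e^{(r-L(y))/\eta}\gamma(y)\Big)^2\exp\Big(\frac{z^\top\delta}{\sqrt v}-\frac{\delta^\top(I+V/\eta)\delta}{4}\Big)\\
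&\le e\,\Big(e^{(r-L(y))/\eta}\gamma(y)\Big)^2,
\end{align*}
where the last step maximizes over $\delta$. Apply (F1) to these functions restricted to $\mathcal A$, and use \eqref{eq:depth}. This gives $\nu(e^{\xi})\nu(e^{-\xi})\le9e$. Both factors are at least $1$ by Jensen's inequality, so each is at most $9e$.

We now pass to the boundary. The function $N(s)=q^{-1}\gamma(e^{\xi}\1{L\le s})$ is log-concave by (F2), and $N(r)\le9e$. Since $\nu(L\le r-\eta/4)=1/2$, the Cauchy--Schwarz inequality gives $1/4\le N(r-\eta/4)\,\nu(e^{-\xi})$. Thus $N(r-\eta/4)\ge1/(36e)$, and
\[
\sigma(e^\xi)=N'(r)\le N(r)\,\frac{4}{\eta}\log\frac{N(r)}{N(r-\eta/4)}\le\frac C\eta .
\]
The same holds for $-\xi$. Hence $\sigma(\xi^2)+\sigma(\xi^4)\le C/\eta$.

Finally, $f-(\mu+\bar z)^2=2(\mu+\bar z)\sqrt v\,\xi+v\xi^2$. Here $|\mu+\bar z|\le C$ by \eqref{eq:moment}, and $v\le|z|^2\le1$. Therefore $\|f\|_\sigma^2\le Cv/\eta=Cz^\top(\eta I+V)^{-1}z$.
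\end{proof}

\section{Proofs}

\subsection{Upper Bounds for Gaussian Ensembles}

Choose $x_1,\dots,x_T\in\Real^T$ with $x_s^\top x_t=\Gamma_{st}$. We may then represent a generic expert by $w\sim\gamma$, and write
\[
\ell_t(w)=(m_t+x_t^\top w)^2,\qquad L_t=\sum_{s\le t}\ell_s,\qquad V_t=\sum_{s\le t}x_sx_s^\top .
\]
For $q\in(0,1)$ and $\varepsilon>0$, define
\[
\nu_t=\nu_{L_t,q},\qquad g_t=g_t(q):=\nu_{t-1}(\ell_t)-\nu_t(\ell_t),\qquad b_t(\varepsilon):=x_t^\top(\varepsilon I+V_{t-1})^{-1}x_t .
\]
In the next two results, $q$ is fixed and $\Lambda$ denotes any number such that
\begin{equation}\label{eq:norm}
\Lambda\ge\log(e/q)\qquad\text{and}\qquad m_t^2+\Lambda|x_t|^2\le1\ \text{ for all }t\in[T].
\end{equation}
By \eqref{eq:moment}, this implies $g_t\le\nu_{t-1}(\ell_t)\le C$.

\begin{lemma}[One round]\label{lem:step}
Let \eqref{eq:norm} hold, let $V_{t-1}\ne0$, and let $\varepsilon>0$.
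\begin{description}
\item[(i)] If $\Psi(V_{t-1},\varepsilon)>4\Lambda$, then $g_t\le C\min\{1,b_t(\varepsilon)\}$.
\item[(ii)] In every case, $g_t\le C\min\{1,b_t(\varepsilon)\}+C\Lambda\varepsilon$.
\end{description}
\end{lemma}

\begin{proof}
Write $V=V_{t-1}$, $x=x_t$, $\ell=\ell_t$ and $b=b_t(\varepsilon)$. Since $g_t\le C$, it suffices to prove the bounds with $b$ in place of $\min\{1,b\}$.

We work on the span of $x_1,\dots,x_t$. For $u\in[0,1]$, put $L^u=L_{t-1}+u\ell$ and $\nu^u=\nu_{L^u,q}$, and let $r(u)$ be the $q$-quantile of $L^u$. For $u>0$, the matrix $V^u=V+uxx^\top$ is positive definite on this span. So Lemma~\ref{lem:shell} applies to $L^u$. Denote the corresponding objects by $\sigma_u$, $\eta_u$, $\langle\cdot,\cdot\rangle_u$ and $\|\cdot\|_u$.

For a polynomial $f$, let $N_f(u,r)=\gamma(f\1{L^u\le r})$. Mapping the ellipsoid affinely onto the unit ball shows that $N_f$ is smooth where $u>0$ and $r>\min L^u$. Equating the mixed derivatives of $\gamma(f\,(r-L^u)_+)$ gives $\partial_uN_f=-\partial_rN_{f\ell}$. Differentiating $N_1(u,r(u))=q$ then gives the familiar formula $r'(u)=\sigma_u(\ell)/\sigma_u(1)$ \citep[cf.][]{GLS}. Hence
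\[
\frac{d}{du}\nu^u(f)=-\sigma_u(f\ell)+r'(u)\sigma_u(f)=-\langle f,\ell\rangle_u .
\]
Since $V\neq0$, the distribution function of $L_{t-1}$ is continuous, and is strictly increasing above $\min L_{t-1}$. So $r(u)\to r(0)$ as $u\downarrow0$, and $\nu^u(f)\to\nu^0(f)$ by dominated convergence. We conclude that
\begin{equation}\label{eq:flow}
\nu^0(f)-\nu^1(f)=\int_0^1\langle f,\ell\rangle_u\,du,\qquad\text{and in particular}\qquad g_t=\int_0^1\|\ell\|_u^2\,du .
\end{equation}

\noindent\textbf{Case (i).}
By Lemma~\ref{lem:shell}(ii), $\Psi(V,\eta_u)\le\Psi(V^u,\eta_u)\le4\Lambda<\Psi(V,\varepsilon)$. Thus $\eta_u>\varepsilon$ for all $u\in(0,1]$. Lemma~\ref{lem:shell}(iii) gives $\|\ell\|_u^2\le Cb$, and \eqref{eq:flow} proves the claim.

\medskip\noindent\textbf{Case (ii).}
Split $x=z+y$, where $z=V(\varepsilon I+V)^{-1}x$ and $y=\varepsilon(\varepsilon I+V)^{-1}x$. In an eigenbasis of $V$, one sees that
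\[
|z|\le|x|,\qquad |y|^2\le\varepsilon b,\qquad z^\top(\eta I+V)^{-1}z\le b\ \text{ for every }\eta>0 .
\]
Let $f(w)=(m_t+z^\top w)^2$. By Lemma~\ref{lem:shell}(iii), $\|f\|_u^2\le Cb$ for all $u\in(0,1]$. Moreover,
\[
\ell(w)-f(w)=(y^\top w)\big(2m_t+(x+z)^\top w\big),
\]
so \eqref{eq:moment} and the Cauchy--Schwarz inequality give $|\nu^u(\ell-f)|\le C\sqrt{\Lambda\varepsilon b}$ for $u\in\{0,1\}$. By \eqref{eq:flow} and a second use of Cauchy--Schwarz,
\[
g_t\le C\sqrt{\Lambda\varepsilon b}+\int_0^1\langle f,\ell\rangle_u\,du\le C\sqrt{\Lambda\varepsilon b}+C\sqrt{b\,g_t}.
\]
Solving for $g_t$ gives $g_t\le C(b+\Lambda\varepsilon)$.
\end{proof}

\begin{proposition}[Fixed quantile]\label{prop:fixed}
Let \eqref{eq:norm} hold. Then $\sum_tg_t\le C\varrho(T,\Lambda)$. Moreover, for every $\varepsilon>0$,
\[
\sum_tg_t\le C\big(1+\log\det(I+\Gamma/\varepsilon)+T\Lambda\varepsilon\big).
\]
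\end{proposition}

\begin{proof}
Among the rounds with $V_{t-1}=0$, at most one has $x_t\ne0$, and the others have $g_t=0$. These rounds contribute at most $C$. Lemma~\ref{lem:step} applies to all remaining rounds.

The second bound follows from Lemma~\ref{lem:step}(ii), because
\[
\sum_t\min\{1,b_t(\varepsilon)\}\le2\sum_t\log(1+b_t(\varepsilon))=2\log\det(I+V_T/\varepsilon),
\]
and $V_T$ and $\Gamma$ have the same nonzero eigenvalues.

For the first bound, note that $\sum_tg_t\le CT$. So we may assume $T\ge\Lambda$. Set
\[
N=\lceil\log_2(T/\Lambda)\rceil,\qquad \varepsilon_n=2^n/\sqrt{T\Lambda}\quad(0\le n\le N).
\]
Let $n(t)$ be the least $n\le N$ with $\Psi(V_{t-1},\varepsilon_n)\le4\Lambda$, and let $n(t)=\infty$ if there is none. When $n(t)$ is finite, put $\beta_t=\min\{1,b_t(\varepsilon_{n(t)})\}$. For a round with $V_{t-1}\neq0$, there are three cases.
\begin{itemize}
\item If $n(t)=0$, Lemma~\ref{lem:step}(ii) at $\varepsilon_0$ gives $g_t\le C\beta_t+C\sqrt{\Lambda/T}$.
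\item If $1\le n(t)\le N$, Lemma~\ref{lem:step}(i) at $\varepsilon_{n(t)-1}$ gives $g_t\le C\beta_t$, since $b_t(\varepsilon/2)\le2b_t(\varepsilon)$.
\item If $n(t)=\infty$, Lemma~\ref{lem:step}(i) at $\varepsilon_N$ gives $g_t\le C/(\Lambda\varepsilon_N)\le C\sqrt{\Lambda/T}$.
\end{itemize}
Fix a finite value $n$ taken by $n(\cdot)$, and let $t^*$ be the last round with $n(t^*)=n$. Summing Lemma~\ref{lem:potential} over $t<t^*$ gives
\[
\sum_{t:\,n(t)=n}\beta_t^2\le1+8\Psi(V_{t^*-1},\varepsilon_n)\le33\Lambda .
\]
By the Cauchy--Schwarz inequality, $\sum_{t:\,n(t)<\infty}\beta_t\le\sqrt{33\,T\Lambda(N+1)}$. All other contributions total at most $C\sqrt{T\Lambda}$. Since $N+1\le C\log(e+T/\Lambda)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Lambda$ and $B$ be as in \eqref{eq:scale}. We may assume $\Gamma\ne0$, since otherwise the regret is zero. The minimizing property of $\nu_{t-1}$ gives $\nu_t(L_t)\ge\nu_{t-1}(L_{t-1})+\nu_t(\ell_t)$. Hence $\nu_T(L_T)\ge\sum_t\nu_t(\ell_t)$ for each $q$. Applying Lemma~\ref{lem:mix} to every term in the definition of $\overline R_{j,T}$, we get
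\[
\E[\overline R_{j,T}]=\E\Big[\sum_t\nu_{L_{t-1},Q}(\ell_t)-\nu_{L_T,Q}(L_T)\Big]\le\E\Big[\sum_tg_t(Q)\Big].
\]
For a given $q$, put $\kappa=\kappa(q)=1+\max\{0,\log(j/(Kq))\}$. Then $\kappa\Lambda\ge\log(e/q)$. After all errors are divided by $\sqrt\kappa B$, condition \eqref{eq:norm} holds with $\kappa\Lambda$ in place of $\Lambda$. Apply Proposition~\ref{prop:fixed}, with $\varepsilon/(\kappa B^2)$ in place of $\varepsilon$, and undo the scaling. Since $\varrho(T,\kappa\Lambda)\le\sqrt\kappa\,\varrho(T,\Lambda)$, this yields
\begin{align*}
\sum_tg_t(q)&\le C\kappa^{3/2}B^2\varrho(T,\Lambda),\\
\sum_tg_t(q)&\le C\kappa\Big(B^2\big(1+\log\det(I+\Gamma/\varepsilon)\big)+T\Lambda\varepsilon\Big).
\end{align*}
Now $\kappa(q)^{3/2}\le C(1+j/(Kq))$ and $\E[j/(KQ)]=1$. Taking expectations proves (i) and the first bound in (ii). For the last bound, take $\varepsilon=B^2/(T\Lambda)$. Since $\operatorname{tr}\Gamma\le TB^2/\Lambda$, we have $\log\det(I+\Gamma/\varepsilon)\le\operatorname{rank}(\Gamma)\log(1+T^2)$.
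\end{proof}

\subsection{Lower Bounds}

Both constructions group the rounds in pairs. In pair $i$, an expert with seed $w$ forecasts $s_iw_i$ twice, and the outcomes are $-1$ and then $1$. If $T$ is odd, the last pair is cut short. Thus
\begin{equation}\label{eq:pairs}
L_{2i-2}=\sum_{l<i}(2+2s_l^2w_l^2),\qquad L_{2i-1}=L_{2i-2}+1+2s_iw_i+s_i^2w_i^2 .
\end{equation}
Since all $d_t$ in \eqref{eq:regret} are nonnegative, it suffices to bound $\E[d_{2i-1}]$ from below.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w\sim\gamma$, and put $S_i^2=8\sum_{l<i}s_l^4+4s_i^2$. We first show that there is a universal $c_0\in(0,1)$ such that
\begin{equation}\label{eq:claim}
\Lambda S_i^2\le c_0\quad\Longrightarrow\quad \E[d_{2i-1}]\ge c\,s_i^2\sqrt\Lambda/S_i .
\end{equation}

For a function $X$ of the seed, let $\Phi(X)$ be the expected average of the $j$ smallest among $K$ independent copies of $X$. Put $X_\tau=L_{2i-2}+\sqrt\tau\,w_i$ for $0\le\tau\le4s_i^2$. The weights in round $2i-1$ are independent of the $i$th coordinates of the seeds. So the expected weighted loss in that round is $1+s_i^2$. To bound $M_{2i-1}$ from above, use the $j$ experts with the smallest values of $X_{4s_i^2}$. By Lemma~\ref{lem:mix} and \eqref{eq:moment}, the expected average of $w_i^2$ over these experts is at most $C\,\E[\log(e/Q)]$. By Jensen's inequality this is at most $C\Lambda$. Therefore
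\begin{equation}\label{eq:lower1}
\E[d_{2i-1}]\ge\Phi(X_0)-\Phi(X_{4s_i^2})-Cs_i^2\Lambda .
\end{equation}

For $\tau>0$, let $F_\tau$ be the distribution function of $X_\tau$. It is smooth and strictly increasing, and it is log-concave by (F2). Let $h_\tau(q)$ be the value of $F_\tau'/F_\tau$ at the $q$-quantile. We use the representation \citep{RU}
\[
\nu_{X_\tau,q}(X_\tau)=\max_r\big\{r-q^{-1}\E(r-X_\tau)_+\big\},
\]
in which the maximum is attained at the $q$-quantile. The heat equation gives $\partial_\tau\E(r-X_\tau)_+=F_\tau'(r)/2$. So the left side has derivative $-h_\tau(q)/2$ in $\tau$. It is also continuous at $\tau=0$. By Lemma~\ref{lem:mix},
\begin{equation}\label{eq:lower2}
\Phi(X_0)-\Phi(X_{4s_i^2})=\frac12\int_0^{4s_i^2}\E[h_\tau(Q)]\,d\tau .
\end{equation}

The variance of $X_\tau$ is at most $S_i^2$, so $F_\tau(\E X_\tau+4S_i)\ge15/16$. For $\theta\ge0$ we have $\E e^{-\theta(w_l^2-1)}\le e^{\theta^2}$, and hence $\E e^{-\theta(X_\tau-\E X_\tau)}\le e^{\theta^2S_i^2/2}$. So the $q$-quantile is at least $\E X_\tau-S_i\sqrt{2\log(1/q)}$. For $q\le5/6$, concavity of $\log F_\tau$ now gives
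\[
h_\tau(q)\ge\frac{\log(15/(16q))}{S_i\big(4+\sqrt{2\log(1/q)}\big)}\ge\frac{c\sqrt{\log(e/q)}}{S_i}.
\]
Since $j\le K/2$, we have $\E Q=(j+1)/(K+1)\le\min\{2/3,\,2j/K\}$. By Markov's inequality, $Q\le\frac54\E Q$ with probability at least $1/5$. On this event, $Q\le5/6$ and $\log(e/Q)\ge\max\{1,\Lambda-1\}\ge\Lambda/2$. Thus $\E[h_\tau(Q)]\ge c\sqrt\Lambda/S_i$. With \eqref{eq:lower1} and \eqref{eq:lower2}, this gives
\[
\E[d_{2i-1}]\ge s_i^2\big(c\sqrt\Lambda/S_i-C\Lambda\big),
\]
which proves \eqref{eq:claim}.

It remains to choose the $s_i$. Put $M=T/\Lambda$, and fix a universal $M_0\ge3$ such that $2y^{-1/2}\log y\le c_0$ for all $y\ge M_0$.

\medskip\noindent\textbf{Case $M\le M_0$.}
Take $s_i^2=a/\Lambda$, where $a>0$ is universal and $8M_0a^2+4a\le c_0$. Then $\Lambda S_i^2\le c_0$ for all $i\le T$. By \eqref{eq:claim}, each pair contributes at least a positive universal constant. So the expected regret is at least $cT$.

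\medskip\noindent\textbf{Case $M>M_0$.}
Take $N=4T/\log M$ and $s_i^2=e^{i/N}/N$. For $i\le T$ we have $1/N\le s_i^2\le M^{1/4}/N$. Also $\sum_{l<i}s_l^4\le s_i^4/(e^{2/N}-1)\le Ns_i^4/2$. Hence
\[
S_i^2\le8Ns_i^4,\qquad \Lambda S_i^2\le8\Lambda M^{1/2}/N=2M^{-1/2}\log M\le c_0 .
\]
By \eqref{eq:claim}, each of the $\lceil T/2\rceil$ pairs contributes at least $c\sqrt{\Lambda/N}$. The total is at least $c\sqrt{T\Lambda\log M}$, and $\log(e+M)\le2\log M$.

\medskip
In both cases, $B^2=1+\Lambda\max_is_i^2\le1+c_0/4\le2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logconcave}]
Use \eqref{eq:pairs} with $s_i=1$. Let $w\in\Real^{n^2}$ consist of $n$ independent blocks, each uniform on the ball of radius $\sqrt n$ in $\Real^n$. The error path is an affine image of $w$, so its law is log-concave. We have $\E w_i^2=n/(n+2)\in[1/2,1]$ and $\E w_i^4\le3$. In particular $B^2\le3$. The Paley--Zygmund inequality gives $\P(|w_i|\ge1/2)\ge c$.

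The squared norm of a block has the law of $nU^{2/n}$, with $U$ uniform on $[0,1]$. Since $0\le n-nU^{2/n}\le2\log(1/U)$, its variance is at most $8$. By exchangeability, two distinct squared coordinates in one block have covariance at most $8/(n(n-1))$. A partial sum of squares within a block therefore has variance at most $3n+8$. It follows that $X:=L_{2i-2}+w_i^2$ has variance at most $Cn$ for every $i\le n^2$.

By Chebyshev's inequality, with probability at least $c$ we have both $|w_i|\ge1/2$ and $|X-\E X|\le C\sqrt n$. Divide this range of $X$ into unit intervals and apply the Cauchy--Schwarz inequality. With probability at least $c/\sqrt n$, both experts have $|w_i|\ge1/2$ and their values of $X$ differ by at most $1$.

Let $i\ge2$. This event and the leader after round $2i-2$ depend only on the absolute values of the coordinates. Given these, the signs are independent and symmetric. With conditional probability $1/4$, the leader has $w_i>0$ and the other expert has $w_i<0$. Then $d_{2i-1}\ge2-1=1$ by \eqref{eq:pairs}. Summing over $2\le i\le n^2$ gives $\E[\overline R_{1,T}]\ge cn^{3/2}$, as required.
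\end{proof}

\subsection{General Ensembles and Echo State Networks}

\begin{proof}[Proof of Proposition~\ref{prop:hazard}]
Let $\delta_t$ be the difference between the two smallest cumulative losses after round $t$. Losses are nonnegative, so $d_{t+1}\le(\max_k\ell_{t+1}^{(k)}-\delta_t)_+$. Hence
\[
d_{t+1}\le A\,\1{\delta_t\le A}+\sum_k\ell^{(k)}_{t+1}\1{\ell_{t+1}^{(k)}>A}.
\]
Fix $t\ge t_0$. Let $F_k$ be the distribution function of $L_t^{(k)}/t$, and let $U_k=\min_{l\ne k}L_t^{(l)}/t$. The hypothesis gives
\[
F_k(r)-F_k(r-A/t)\le\frac{hA}tF_k(r)+\frac1{KT}\qquad\text{for all }r .
\]
By independence, $\E F_k(U_k)$ is the probability that expert $k$ leads. These probabilities sum to one, since ties have probability zero. Therefore
\[
\P(\delta_t\le A)=\sum_k\E\big[F_k(U_k)-F_k(U_k-A/t)\big]\le\frac{hA}t+\frac1T .
\]
Sum this over $t_0\le t<T$, and bound the indicator by one in the first $t_0$ rounds.
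\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hetero}]
Fix $k$ and $t\ge t_0$. Represent $L_t^{(k)}$ as a quadratic polynomial of a standard Gaussian vector with Hessian $2V\succ0$. The eigenvalues of $V$ are the nonzero eigenvalues of the leading $t\times t$ block of $\Gamma^{(k)}$. For each $q\ge1/(KT)$, Lemma~\ref{lem:shell} applies with $\Lambda=\Lambda_*$. If $\eta\le at$, then $\Psi(V,\eta)\ge21\Lambda_*\phi(1)>4\Lambda_*$, which contradicts part (ii) of that lemma. So $\eta>at$. By part (i), the hypothesis of Proposition~\ref{prop:hazard} holds with $h=3/a$.

Take $A=10B_*^2$. Each loss is at most $2B_*^2(1+\xi^2/\Lambda_*)$ for a standard normal $\xi$, so it exceeds $A$ only if $\xi^2>4\Lambda_*$. Each of the $KT$ tail terms in Proposition~\ref{prop:hazard} is therefore at most $CB_*^2e^{-\Lambda_*}$. Their sum is at most $CB_*^2$, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
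In this proof, constants may depend on the quantities listed in the theorem. Put $\alpha=1/(2D)$.

Consider one expert. Let $\theta_1,\dots,\theta_n\ge0$ be the distinct eigenvalues of $G$, so that $n\le D$, and let $\Pi_i$ be the corresponding spectral projections. Then
\[
\widehat Y_{t+1}-\overline Y=p_t(\lambda):=\sum_{i=1}^n\frac{a_{ti}}{\lambda+\theta_i},\qquad a_{ti}=(X_t-\overline X)^\top\Pi_iH .
\]
The vectors $a_t=(a_{ti})_i$ do not depend on $\lambda$, and $|a_t|\le C$. Put $y_t=Y_{t+1}-\overline Y$ and $N_t=\sum_{s\le t}|a_s|^2$. On $I_0$ we have
\begin{equation}\label{eq:small}
|\ell_t(\lambda)-y_t^2|=|p_t(\lambda)^2-2y_tp_t(\lambda)|\le C|a_t| .
\end{equation}
For any $r\in\Real$, the function $P(\lambda)=(L_t(\lambda)-r)\prod_i(\lambda+\theta_i)^2$ extends to a polynomial of degree at most $2D$. Only the double pole of $L_t$ at $-\theta_i$ contributes to $P(-\theta_i)$. Thus, whatever $r$ and the outcomes are,
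\[
P(-\theta_i)=\prod_{l\ne i}(\theta_l-\theta_i)^2\sum_{s\le t}a_{si}^2 .
\]
Let $J$ be a bounded interval containing $I_0$ and all the points $-\theta_i$. Then $\sup_J|P|\ge cN_t$. On the set $E=\{\lambda\in I_0:|L_t(\lambda)-r|\le\varepsilon\}$ we have $|P|\le C\varepsilon$. By (F3) and the bound on the density of $\lambda$,
\begin{equation}\label{eq:anti}
\sup_r\P\big(|L_t(\lambda)-r|\le\varepsilon\big)\le C(\varepsilon/N_t)^\alpha\qquad\text{whenever }N_t>0 .
\end{equation}

If expert $k$ leads after round $t-1$ and expert $l$ leads after round $t$, then $0\le L_t^{(k)}-L_t^{(l)}\le\ell_t^{(k)}-\ell_t^{(l)}$. Hence
\[
d_t\le\sum_{\{k,l\}}\big|\ell_t^{(k)}-\ell_t^{(l)}\big|\ \mathbf 1\Big\{\big|L_t^{(k)}-L_t^{(l)}\big|\le\big|\ell_t^{(k)}-\ell_t^{(l)}\big|\Big\}.
\]
Label each pair so that $|a_t^{(k)}|\ge|a_t^{(l)}|$. This labeling does not depend on the penalties. Since $y_t$ is common to all experts, \eqref{eq:small} gives $|\ell_t^{(k)}-\ell_t^{(l)}|\le C|a_t^{(k)}|$. The terms with $|a_t^{(k)}|\le1/T$ contribute at most $C$ over all rounds. For any other term, condition on $\lambda_l$ and apply \eqref{eq:anti} to expert $k$. The expectation of the term is at most
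\[
C|a_t^{(k)}|\Big(\frac{|a_t^{(k)}|}{N_t^{(k)}}\Big)^{\alpha}\le C\Big(\frac{|a_t^{(k)}|^2}{N_t^{(k)}}\Big)^{\alpha}.
\]
Fix an expert, and sum $|a_t|^2/N_t$ over the rounds with $|a_t|>1/T$. The first such round contributes at most $1$. Each later one contributes at most $\log(N_t/N_{t-1})$, where $T^{-2}\le N_{t-1}\le N_t\le CT$. The sum is therefore at most $C\log(eT)$. By H\"older's inequality, the sum of the $\alpha$th powers is at most $CT^{1-\alpha}(\log(eT))^\alpha$. Summing over the pairs of experts completes the proof.
\end{proof}

\end{document}
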